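# Lucky descents need not accumulate unit-clauses: exact large deviations of the GUC search for random 3-Satisfiability, and their application to restart cut-offs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the probability, over the instance and the run, that backtrack search with the Generalized Unit-Clause (GUC) rule quickly solves random 3-SAT with $N$ variables, at any fixed ratio $\alpha>\alpha_L\simeq3.003$ of clauses per variable. The first descent succeeds with probability $2^{-N\zeta}\exp[-(\theta+o(1))N^{1/3}]$, with explicit $\zeta$ and $\theta$. The same exponent $\zeta$ governs success within any cut-off between $N$ and $2^{o(N)}$ splits. At $\alpha=3.5$ it is about $0.00824$, against a predicted $0.0098$. Successful first descents spend a positive fraction of their time with of the order of $N^{1/3}$ unit-clauses, distributed according to the square of an Airy function. A positive density of unit-clauses appears in them only above a second threshold, $\alpha^*\simeq3.247$.

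---

A search algorithm that is almost always slow may still finish quickly now and then, and restart strategies depend on these rare runs. One would like to know how rare they are, and what they do differently from the others.

In this letter we answer both questions for a standard Satisfiability solver. Its typical descents fail because forced assignments are produced faster than they can be carried out. We ask whether a lucky descent survives this backlog or never builds one. The answer changes at a sharp threshold.

An instance of random 3-SAT consists of $\lfloor\alpha N\rfloor$ independent clauses, each a uniform ordered triple of literals on distinct variables. At each step the GUC rule draws uniformly a shortest clause and one of its literals, and makes that literal true. Satisfied clauses and false literals are erased. The step is a *split* if the clause had length at least two. When an empty clause appears, the Davis–Putnam–Logemann–Loveland (DPLL) procedure returns to the latest split not yet reversed and makes its literal false. The complexity $Q$ is the total number of splits. We write $\mathcal S$ for the event that the first descent finds a solution, and $C_j(T)$ for its number of $j$-clauses after $T$ steps.

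The probability of $\mathcal S$ stays bounded away from zero for $\alpha<\alpha_L$ and tends to zero for $\alpha>\alpha_L$, where $\frac32\alpha_L-\ln(\frac32\alpha_L)=3$ [1,2]. Cocco and Monasson [3,4] proposed that above $\alpha_L$ a solution is found with $Q\le N$ with probability $2^{-N\zeta}$, essentially on the first descent, and that $C_1$ is of order $N$ on the way. A non-rigorous expansion gave them $\zeta\simeq0.0098$ and $\max C_1/N\simeq0.022$ at $\alpha=3.5$. Their densities are computed among descents alive at a given time, which need not be the ones that finish. Deroulers and Monasson [5], also non-rigorously, found the scale $N^{1/3}$ and an Airy profile inside the critical window, and took $C_1$ of order $N$ beyond it. To our knowledge, no exact value of $\zeta$ was known at any $\alpha>\alpha_L$.

The quantities in the following statements are given in (1)–(5) below. We put $\zeta=\Phi/\ln2$, and $-\xi=-2.338\ldots$ is the first zero of the Airy function.

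**Theorem 1.** *Fix $\alpha>\alpha_L$. Then $\Phi>0$, $\theta>0$, and the following hold.*

*(a) $\mathbb P(\mathcal S)=\exp[-N\Phi-(\theta+o(1))N^{1/3}]$.*

*(b) If $N\le Q_N=2^{o(N)}$, DPLL finds a solution with $Q\le Q_N$ with probability $2^{-N\zeta+o(N)}$.*

**Theorem 2.** *Fix $\alpha>\alpha_L$ and condition on $\mathcal S$.*

*(a) With probability tending to one, $\max_T|C_1(T)-Nc_1(T/N)|=O(N^{2/3})$. The function $c_1$ vanishes identically if $\alpha\le\alpha^*$. If $\alpha>\alpha^*$, it is positive exactly on a non-empty interval $(t_2,t_3)$.*

*(b) The interval $(t_1,t_2)$ is non-empty. For every continuous $f$ with compact support in $(t_1,t_2)\times[0,\infty)$,*

$$\frac1N\sum_T f\Big(\frac TN,\frac{C_1(T)}{N^{1/3}}\Big)\longrightarrow\iint f(t,y)\,\phi_t(y)^2\,dy\,dt$$

*in probability, where $\phi_t(y)\propto\mathrm{Ai}\big((2\kappa(t))^{1/3}y-\xi\big)$ has unit norm in $L^2(0,\infty)$.*

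The law $\phi_t^2$ is the stationary law of the Ferrari–Spohn diffusion [6], known to describe random walks held against a wall by a weak linear potential [7]. The point $\alpha^*$ is a depinning transition, at which part of the trajectory leaves the wall $C_1=0$.

The constants come from a curve of triples $(\beta,v_2,v_3)$ made of two arcs. On the first arc, $4<\beta\le9/2$ and $v_2=v_3$ is the smaller root of $\beta v(1-v)=1$. On the second, $r>1$ and

$$\psi=\frac1{(r-1)^2}\int_1^r\frac{s-1}{s^2}\,ds,\quad v_3=\frac{\psi}{1/r+(2r-1)\psi},\quad v_2=(2r-1)v_3,\quad\beta=\frac\psi{v_3^2}.\tag1$$

The arcs join at $\beta=9/2$, $r=1$. Define

$$G(v)=\begin{cases}0,&v\le v_3,\\ (v-v_3)/2,&v_3\le v\le v_2,\\ v-\frac1{\beta(1-v)},&v_2\le v\le v_1,\\ g:=G(v_1),&v\ge v_1,\end{cases}\qquad
\lambda(v)=\begin{cases}\beta v(1-v),&v\le v_1,\\ \frac{v_1}{v_1-g}-\frac\beta2(v^2-v_1^2)+\ln\frac{v-g}{v_1-g},&v\ge v_1.\end{cases}\tag2$$

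Here $v_1$ is the first point beyond $v_2$ where $G$ equals its running mean $\bar G(v)=v^{-1}\int_0^vG$. Let $w>v_1$ be the zero of $\lambda$.

Time $t=T/N$ enters through $u=1-t$ and $v=wu$. The times $t_i=1-v_i/w$ cut $[0,1]$ into four successive zones I, II, III, IV. Zone III is empty on the first arc. Put $\mu=\frac23\beta w^2$ and

$$x_1=1-\frac Gv,\quad x_2=1-\frac{\bar G}v,\quad x_3=1-\frac3{2v^3}\int_0^vs\bar G(s)\,ds,\quad\kappa=w\,\frac{1/2-G'}{v-G},\tag3$$

$$\alpha=\mu\,x_3\big|_{t=0},\qquad\Phi=\int_0^1\ln x_1\,dt+\alpha\ln\frac\mu\alpha,\qquad\theta=\frac{\xi}{2^{1/3}}\int_{t_1}^{t_2}\kappa^{2/3}\,dt,\tag4$$

$$c_3=\mu u^3x_3,\qquad c_2=u\lambda x_2,\qquad c_1=ux_1\int_v^{v_2}\Big[\beta(1-s)-\frac2{s+v_3}\Big]ds\ \text{ in zone III},\tag5$$

with $c_1=0$ in the other zones. We prove the theorems at each point of the curve, and check along the way that $\alpha$ increases from $\alpha_L$ to infinity on it. The threshold $\alpha^*$ is the value at the junction. Numerical evaluation, which no proof uses, gives:

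| $\alpha$ | $r$ | $\beta$ | $w$ | $t_1$ | $t_2$ | $t_3$ | $\zeta$ | $\theta$ | $\max c_1$ |
|---|---|---|---|---|---|---|---|---|---|
| $\alpha^*=3.2468$ | 1 | 4.5 | 1.0460 | 0.384 | 0.681 | 0.681 | 0.00167 | 0.49 | 0 |
| 3.5 | 1.2753 | 5.0045 | 1.0372 | 0.334 | 0.599 | 0.741 | 0.00824 | 0.55 | 0.00038 |

At $\alpha=3.5$ the term $\theta N^{1/3}$ exceeds $N\Phi$ up to $N\approx950$, so $\zeta$ is hard to read off from simulations of a few hundred variables.

Hereafter $K$ and $b$ denote large and small positive constants, independent of $N$. A dot denotes $d/dt$ and a prime $d/dv$. We write $T_i=t_iN$ and ignore rounding.

**Lemma 1.** *The points $v_1>1/2$ and $w$ are well defined, and:*

*(i) $\frac12\le x_1\le x_2\le x_3\le1$. We have $x_1=x_2$ in zone I, $x_1<x_2$ inside II, and $x_1=1$ in IV. Also $\kappa\ge0$, with $\kappa>0$ inside II and $\kappa=0$ in III.*

*(ii) $\lambda x_1$ is at most $1-b(t_1-t)$ in I, equal to $1$ in II, and at most $1-b(t-t_3)$ in IV.*

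*(iii) $c_2\ge bt$ on $[0,t_3]$. The function $c_1$ is continuous, and $c_1\ge b(t-t_2)^2(t_3-t)$ in III.*

*Proof.* On the first arc $\frac13\le v_3<\frac12$, so $G'(v_2+)=1-v_3/(1-v_3)\in(0,\frac12]$. On the second arc $1/(2r^2)\le\psi\le\frac12$ and $\beta(1-v_2)rv_3=1$. Hence $G$ is continuous at $v_2$ and $G'(v_2+)=1-r^2\psi\le\frac12$. Moreover $G(v_2)>0$ forces $\beta>4$, so again $v_3<\frac12$.

Beyond $v_2$, the derivative $1-1/(\beta(1-v)^2)$ of the third expression in (2) decreases. Continue that expression up to $v=1$. The function $v(G-\bar G)$, whose derivative is $vG'$, then rises from zero after $v_3$ and afterwards falls to $-\infty$. This defines $v_1$, and shows that $\beta(1-v_1)^2<1$, whence $v_1>\frac12$. It also shows that $G>\bar G$ on $(v_3,v_1)$ and that $\bar G$ is non-decreasing. Together with $G'\le\frac12$, this gives (i).

For $v\ge v_1$ we have $\beta(v-g)^2\ge1/(\beta(1-v_1)^2)>1$. Therefore

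$$(\lambda-1/x_1)'=v\big[(v-g)^{-2}-\beta\big]\le-b.$$

As $1/x_1$ decreases there, $\lambda'\le-b$ too. This defines $w$, and gives (ii) in zone I and the bound on $c_2$. The rest of (ii) follows from (2) and $v_3<\frac12$.

The integrand in (5) is strictly concave and vanishes at $v_2$. Its integral over $[v_3,v_2]$ is $2(r-1)/r+2(r-1)^2\psi-2\ln r=0$. It is thus negative at $v_3$, changes sign once, and has negative slope at $v_2$. This proves (iii). ∎

We now turn to the evolution of the instance. During a descent, regard as *revealed* the partial assignment, the satisfied clauses, and the false literals of the other clauses with their positions. Call a descent *blind* if each step, decided from what is revealed and from independent randomness, does one of two things. It either *serves* an unsatisfied clause, making one of its hidden literals true, or sets a literal of its own choice. GUC is blind.

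By induction, as in [1,2], the hidden parts of the clauses remain independent and uniform. With $n=N-T$ variables left, each unserved $j$-clause is therefore, independently, satisfied with probability $j/2n$ and shortened with probability $j/2n$.

Define a tilted law $\tilde{\mathbb P}$ as follows. At each step $T<T_3$, multiply the probability that an unserved $j$-clause ends with length $i$ by $x_i(t+1/N)$. Use the weight $x_0=0$ for an empty clause and $1$ for a satisfied one, and divide by the normalization $Z_j$. After $T_3$, change nothing.

**Lemma 2.** *Uniformly over blind descents and functionals $A\ge0$,*

$$\mathbb E[A;\text{success}]=e^{-N\Phi+O(1)}\,\tilde{\mathbb E}[Ae^{-W};\text{success}],\qquad W=\sum_{T<T_3}\Big(\frac{\kappa\,C_1}N+\ln\frac{x_{J}}{x_1}\Big)\ge0.\tag6$$

*Here $J=J(T)$ is the length of the served clause, and $x_J=1$ if none is served. In particular, every blind descent succeeds with probability $O(e^{-N\Phi})$.*

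*Proof.* Differentiating (3) gives

$$u\dot x_j=j\Big(x_j-\frac{1+x_{j-1}}2\Big)\quad(j=2,3),\qquad u\dot x_1=x_1-\frac12-\kappa ux_1.\tag7$$

Hence $Z_j=x_je^{O(N^{-2})}$ for $j=2,3$, and $Z_1=x_1e^{-\kappa/N+O(N^{-2})}$. At the boundedly many steps meeting a zone boundary the error is $O(1/N)$.

Put $\Pi(T)=\prod_jx_j^{C_j}$. Up to errors whose product is $e^{O(1)}$, the likelihood ratio of step $T$ is

$$\frac{\Pi(T)}{\Pi(T+1)}\,\frac{e^{-\kappa C_1/N}}{x_J}.$$

The product telescopes, with $\Pi(0)=(\alpha/\mu)^{\lfloor\alpha N\rfloor}$ and $\Pi(T_3)=1$. Lemma 1(i) gives $W\ge0$. ∎

Return to GUC, under $\tilde{\mathbb P}$ and before $T_3$. There are five kinds of moves: $3\to2$, $2\to1$, and $j\to s$ (satisfied) for $j=1,2,3$. Move $e$ has probability $q_e/N+O(N^{-2})$ per clause, where

$$q_{j,j-1}=\frac{jx_{j-1}}{2ux_j},\qquad q_{js}=\frac j{2ux_j}.$$

Let $\rho=1-\lambda x_1$ in zone I and $\rho=0$ in zones II and III. Formula (2) gives $\frac d{dt}(\lambda/u)=\frac32\mu-\rho/(u^2x_2)$. With (7), this shows that the densities (5), which start from $(0,0,\alpha)$, obey

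$$\dot c_3=-(q_{32}+q_{3s})c_3,\quad\dot c_2=q_{32}c_3-(q_{21}+q_{2s})c_2-\rho,\quad\dot c_1=q_{21}c_2-q_{1s}c_1-1+\rho.\tag8$$

Unit-clauses are created at rate $q_{21}c_2=\lambda x_1$. Throughout zone II this equals the service rate, one.

Let $\delta_j=C_j-Nc_j$. Let $m_e(T)$ be the number of moves $e$ before time $T$ minus its compensator. These martingales have centred binomial increments with bounded means. From any state, their oscillation over $L$ steps therefore exceeds $z$ with probability at most

$$K\exp[-b\min(z,z^2/L)].\tag9$$

**Lemma 3.** *For $T'\le T\le T_3$,*

$$|\delta(T)|\le K\Big(1+|\delta(T')|+\max_e\operatorname{osc}_{[T',T]}m_e\Big).$$

*The same holds with $\operatorname{osc}m_{21}$ replaced by $\max_{[T',T]}|\delta_1|$.*

*Proof.* Each of $C_1$, $C_1+C_2$ and $C_1+C_2+C_3$ is a queue served once per step whenever it is non-empty. Up to an error of one, it is the reflection at zero of its net input. By (8), the corresponding sums of the $Nc_j$ are the reflections of their own net inputs, since $\rho\ge0$ vanishes where $c_1>0$. The two sets of inputs differ by martingale increments and by $O(1+N^{-1}\sum|\delta|)$. Reflection is Lipschitz in the supremum norm, and Gronwall's inequality gives the first claim. For the second, use only the last two queues, whose inputs do not involve the move $2\to1$. ∎

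Both theorems rest on one estimate. For $f$ as in Theorem 2(b), put

$$U=N^{-2/3}\sum_Tf\big(T/N,\,N^{-1/3}C_1(T)\big),\qquad V_t(y)=\kappa(t)y+f(t,y).$$

Let $E_f(t)$ be the lowest Dirichlet eigenvalue of $-\frac12\partial_y^2+V_t$ on $(0,\infty)$. For $f=0$ it is $2^{-1/3}\xi\kappa^{2/3}$, with eigenfunction $\phi_t$.

**Proposition 4.** $\displaystyle\lim_{N\to\infty}N^{-1/3}\ln\tilde{\mathbb E}[e^{-W-U};\mathcal S]=-\int_{t_1}^{t_2}E_f(t)\,dt.$

As is usual for small deviations of random walks [8], we cut time into blocks of $RN^{2/3}$ steps. In a block starting at $T$, write $Y(s)=N^{-1/3}C_1(T+sN^{2/3})$ for $0\le s\le R$. Let $\hat Y$ be $Y$ minus $N^{-1/3}$ times the number of splits made so far in the block. Then $\hat Y$ has martingale part $N^{-1/3}(m_{21}-m_{1s})$ and drift

$$d(s)=N^{1/3}\big(q_{21}C_2/N-q_{1s}C_1/N-1\big)+o(1).$$

*Proof of the upper bound.* Fix a compact interval $I\subset(t_1,t_2)$ containing the time support of $f$. We claim that, for $R\ge2$ and $N$ large, the factor of $e^{-W-U}$ coming from a block at time $t\in I$ has expectation at most $Ke^{-RE_f(t)}$. This holds from every initial state, and $K$ does not depend on $R$.

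Take any sequence of initial times and states. A split in $I$ adds at least $b$ to $W$, so paths with more than $N^{1/6}$ splits contribute $o(1)$. On the other paths $Y=\hat Y+o(1)$. The state changes by $O(N^{2/3})$ in probability during the block. Thus $d(s)-d(0)$ and the martingale part are bounded in probability. If $Y(0)+|d(0)|\to\infty$, then $\int Y\to\infty$ on those paths, and the expectation tends to zero.

Otherwise, pass to a subsequence along which $t$, $Y(0)$, $d(0)$ and $C_3/N$ converge. By the reflection formula there are $O(N^{1/3})$ splits, in probability. The law of large numbers for $C_2$ gives $d(s)\to d_0+d_1s$ with $|d_1|\le K$. The conditional variance of a step tends to one. By the martingale functional central limit theorem, $\hat Y$ converges to a Brownian motion $B$ with this drift. The upper limit of the expectation is then at most

$$\mathbb E\Big[e^{-\int_0^RV_t(B)\,ds};\ B>0\text{ on }(0,R]\Big].$$

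We bound this in three pieces.

- Over the last unit of time, the expectation started from $y$ is at most $Ke^{-by}$, because $\int_0^1|y+as|\,ds\ge by$ for every real $a$. Its $L^2$ norm is thus bounded.
- Over $[1,R-1]$ the evolution has $L^2$ operator norm at most $e^{-(R-2)E_f(t)}$. Indeed the drift drops out of the energy estimate, since $\int h\,\partial_yh=0$ when $h(0)=0$.
- Over the first unit of time the kernel is bounded by $K$ times a Gaussian density, so it maps $L^2$ boundedly to $L^\infty$.

This proves the claim. Multiply over the blocks of $I$ and discard the remaining terms of $W$. Then let $R\to\infty$ and $I\uparrow(t_1,t_2)$. ∎

*Proof of the lower bound.* Put $\Delta=N^{1/2}\ln^2N$. Call a path *regular* in a zone if every $m_e$ changes by at most $\sqrt L\ln^2N$ over every $L$ consecutive steps of that zone. By (9) this has probability $1-o(1)$, from any state. We treat the zones in turn.

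*Zone I.* On a regular path Lemma 3 gives $|\delta(T)|\le K\sqrt T\ln^2N$ for $T\ge1$. As $c_2\ge bt$, only $O(\ln^4N)$ steps serve a 3-clause. The other splits cost nothing, since $x_1=x_2$. Going back to the last zero of $C_1$, and using Lemma 1(ii),

$$C_1(T)\le1+\max_L\Big\{\sqrt L\ln^2N+\frac{KL\Delta}N-\frac{bL(T_1-T+L)}N\Big\}.$$

Hence $C_1\le N^{1/3}\ln^3N$ throughout the zone, and $C_1\le KN^{1/5}\ln^4N$ for $T\le T_1-N^{4/5}$. The zone contributes $o(N^{1/3})$ to $W$.

*Zone II.* We use blocks of between $N^{2/3}$ and $2RN^{2/3}$ steps. In each block we impose three conditions:

- $C_1\le\Delta$;
- $m_{1s}$ oscillates by at most $N^{1/6}$;
- each of $m_{32},m_{3s},m_{2s}$ oscillates by at most $\Delta$, and its total increment has the sign opposite to its initial value (either fixed sign if that value is zero).

While they hold, these four martingales remain $O(\Delta)$. The second form of Lemma 3, applied from time zero, then keeps $|\delta|\le K\Delta$ with a fixed $K$.

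In a block started from such a state, the first form of Lemma 3 shows that $d\to0$ in probability. The increments of $m_{21},m_{32},m_{3s},m_{2s}$, divided by $N^{1/3}$, converge to non-degenerate Brownian motions, the first one standard. These are independent, because the covariances are $O(1/N)$ per step. The variance accumulated by $m_{1s}$ is $O(N^{1/6}\ln^2N)$. So, as long as $Y(0)=O(\ln^3N)$, the conditions cost a factor $1/8+o(1)$, asymptotically independently of $Y$.

In a block of $N^{2/3}$ steps we can also, with probability at least $b$, keep $\hat Y-Y(0)$ within $1/4$ of the line $2s$, or of the line $-s/2$. We use this at both ends of the zone.

- In the first block, take slope $2$. This ensures $Y\ge1$ at its end. It involves at most $N^{1/3}$ splits, each of cost $O(N^{-1/3})$ because $x_1=x_2$ at $t_1$.
- Next take slope $-1/2$ until a block ends with $Y\in[1,2]$. This needs $O(\ln^3N)$ blocks.
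- In the last $\lceil\ln^3N\rceil$ blocks of the zone, take slope $2$, so that $Y\ge\ln^3N$ at $T_2$.

Together these blocks cost a factor $e^{-O(\ln^6N)}$.

Cut the rest of the zone into blocks of scaled length $R'\in[R,2R]$. In each, require $Y$ to stay positive and to end in $(1,2)$. Fix $\epsilon>0$, and let $E,\phi$ be the Dirichlet ground energy and ground state of $H=-\frac12\partial_y^2+V_t+\epsilon y$. From $y\in[1,2]$, the lower limit of the weighted mass of such a block is at least

$$\tfrac18\big(e^{-R'H}\mathbf 1_{(1,2)}\big)(y)\ge b\,\big\langle\mathbf 1_{(1,2)},e^{-(R'-1)H}\mathbf 1_{(1,2)}\big\rangle\ge b\,e^{-(R'-1)E}\langle\mathbf 1_{(1,2)},\phi\rangle^2.$$

The first inequality holds because the kernel of $e^{-H}$ is bounded below on $[1,2]^2$. By compactness of $[t_1,t_2]$, the result is at least $b_\epsilon e^{-R'E}$, with $b_\epsilon$ independent of $R$ and $t$. Multiplying, then letting $R\to\infty$ and $\epsilon\to0$, produces the exponent in the Proposition.

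*Zone III.* If this zone is present, take the path regular in it. Then $|\delta|\le K\Delta$. In the first half of the zone, Lemma 1(iii) gives

$$C_1(T_2+L)\ge N^{1/3}\ln^3N+\frac{bL^2}N-2\sqrt L\ln^2N-\frac{KL\Delta}N-K>0.$$

In the second half $Nc_1\ge b(T_3-T)$. Splits can thus occur only in the last $O(\Delta)$ steps, where each costs $O(\Delta/N)$. Since $\kappa=0$, the zone contributes $O(\ln^4N)$ to $W$.

*Zone IV.* The law is now untilted, and $|\delta(T_3)|\le K\Delta$. Give each clause an independent sequence of moves, which it follows until it is served. Let $A(T)$ count the sequences passing from length two to length one at step $T$.

Put $n_3=N-T_3$. A 2-clause present at $T_3$ contributes to $A(T)$ with probability $(n-1)/(n_3(n_3-1))$, and a 3-clause with probability $(n_3-n)(n-1)/\big(4\binom{n_3}3\big)$. By (5),

$$\mathbb EA(T)=\lambda+O(\Delta/N)\le1-b(t-t_3)+K\Delta/N.$$

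The sum of $A$ over $L$ consecutive steps is a sum of independent indicators. With probability $1-o(1)$, every such sum exceeds its mean by at most $\sqrt L\ln^2N$.

The queue $X(T+1)=(X(T)-1)_++A(T)$, started at $C_1(T_3)$, dominates $C_1$. Going back to its last zero, or to $T_3$, shows that $X\le K\Delta$ always, and that $X\le KN^{1/5}\ln^4N$ after $T_3+N^{4/5}$. Given the sequences up to the time they reach length one, each waiting unit-clause is falsified with probability $1/2n$ per step. The descent therefore succeeds with probability at least

$$\exp\Big(-\sum_T\frac{X(T)}{N-T}\Big)\ge\exp\big(-KN^{3/10}\ln^2N\big)=e^{-o(N^{1/3})}.\qquad∎$$

*Proof of Theorems 1(a) and 2.* Theorem 1(a) is (6) combined with the Proposition for $f=0$. For general $f$ and real $s$,

$$N^{-1/3}\ln\mathbb E[e^{-sU}\mid\mathcal S]\to-\int_{t_1}^{t_2}(E_{sf}-E_0)\,dt.$$

The ground state is simple, so the right side has derivative $-\iint f\phi_t^2$ at $s=0$. Chernoff's bound gives Theorem 2(b).

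By (6), (9) and Lemma 3, success together with $\max_{T\le T_3}|\delta|>zN^{2/3}$ has probability at most $K\exp(-N\Phi-bz^2N^{1/3})$. For a large constant $z$ this is $o(\mathbb P(\mathcal S))$. After $T_3$ the unit-clauses are independent uniform literals. By the birthday bound, $zN^{2/3}$ of them contain no opposite pair with probability at most $e^{-bz^2N^{1/3}}$. A union bound over $T$ and (6) complete the estimate in Theorem 2(a).

In zone I, $c_3$ is a cubic in $u$ with leading coefficient $\mu>\alpha$, and the conditioned descent serves only $o(N)$ 3-clauses. Under $\mathbb P$, independent 3-clauses deviate from the density $\alpha u^3$ with exponentially small probability. Hence $\Phi>0$.

It remains to identify the parameter. The ratio $\alpha$ is continuous along the curve. It is also injective: it determines the conditional limit $c_3$, hence $\mu$ and $x_3$, hence the function $x_1(t)$ by (7), and this determines $\beta$ and $v_2/v_3$. As $\beta\downarrow4$ we have $v_1\to\frac12$ and $G\to0$. The equation $\lambda(w)=0$ becomes $4w^2-\ln(4w^2)=3$, so $\alpha\to\alpha_L$. As $r\to\infty$ we have $\beta\ge(2r-1)^2\psi\to\infty$, and $\alpha\ge\mu/2\ge\beta/12$. Thus $\alpha$ increases from $\alpha_L$ to infinity, and zone III is present exactly when $\alpha>\alpha^*$. ∎

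We now allow backtracking. The plan is to show that a short successful search can be imitated by a blind descent which is told a few literals of the solution in advance. Lemma 2 then applies.

We use the following theorem of Ben-Sasson and Wigderson [9]. If a formula with clauses of length at most three has a tree-like resolution refutation of size $S$, it has a refutation whose clauses have at most $3+\lceil\log_2S\rceil$ literals. A failed DPLL search with $Q$ splits yields a tree-like refutation of size $O(N(Q+1))$. The count of pure variables below follows the method of Achlioptas, Beame and Molloy [10].

Fix an integer $D$ and put $\tau=1/(30D)$. A connected subgraph of the variable–clause incidence graph, with $s$ vertices, is *dense* if its cycle rank is at least $\tau s$. An *implication path* is a sequence of literals $\ell_i$ on distinct variables such that each $\bar\ell_i\vee\ell_{i+1}$ is a clause.

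**Lemma 5.** *Fix $\eta>0$. Let $F'$ have clauses of length two or three, no implication path of $2D$ literals, and no dense subgraph with at most $\eta N$ vertices. For large $N$ and any literal $\ell$, every tree-like refutation of $F'\wedge\ell$ has size at least $2^{\tau\eta N/9}$.*

*Proof.* Take a set of at most $\eta N/4$ clauses. Consider a component of its incidence graph, with $s$ vertices, cycle rank $c<\tau s$, and $p$ *pure* variables, meaning variables that occur with one sign only.

Leaves are pure variables. So at most $2p+2c$ vertices have degree other than two, and the remaining vertices can be covered by at most $2p+3c$ paths. Deleting the pure variables leaves at most $3p+3c$ paths. The variables on each form an implication path, so each has at most $4D$ vertices. Hence $s\le15D(p+c)$, which gives $p>\tau s>c$. Also $p\ge2$, since a tree has two leaves.

For a clause $\mathcal C$, let $\nu(\mathcal C)$ be the least number of clauses of $F'$ which, together with $\ell$, imply it. In a smallest such set, every pure variable other than that of $\ell$ occurs in $\mathcal C$. Otherwise a clause containing that variable could be dropped. The empty clause therefore has $\nu>\eta N/4$.

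Axioms have $\nu\le1$, and $\nu$ is subadditive under resolution. So every refutation contains a clause with $\eta N/8<\nu\le\eta N/4$. That clause has at least $\tau\eta N/8-1$ literals, and the quoted theorem applies. ∎

*Proof of Theorem 1(b).* The lower bound follows from part (a), since $Q\le N$ on $\mathcal S$.

For the upper bound we first remove the dense subgraphs. Each contains, on the same vertices, one of cycle rank exactly $c=\lceil\tau s\rceil$. Choosing the vertices, a spanning tree and $c$ further edges bounds the expected number of these by

$$\binom{(1+\alpha)N}s\,s^{s-2}\binom{s^2}c\Big(\frac3N\Big)^{s-1+c}\le K^s\Big(\frac sN\Big)^{c-1}=:a_s.$$

Put $h=D(\Phi+1)$. If $\eta$ is small enough, then $\sum_{s\le\eta N}e^{hs}a_s=O(1)$. Vertex-disjoint subgraphs use different clauses and so occur independently. The expected sum of $e^{h\cdot\text{total size}}$ over disjoint families of them is therefore at most $\exp(\sum e^{hs}a_s)=O(1)$.

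Except with probability $O(e^{-(\Phi+1)N})$, a maximal disjoint family thus has at most $N/D$ vertices. Its variables, together with those of its clauses, form a set of at most $3N/D$ variables meeting every dense subgraph with at most $\eta N$ vertices.

Suppose this holds for the instance $F$, and that DPLL finds a solution with $Q\le Q_N$. Extend that solution to a full assignment $\sigma$. We build a set $\mathcal A$ of literals of $\sigma$, starting with those on the variables just selected.

Follow the successful branch. Let $\pi$ be its current assignment, and $\pi'\subset\sigma$ the closure of $\pi\cup\mathcal A$ under unit propagation. Before each split, do the following as long as $F|_{\pi'}$ has an implication path of $2D$ literals. On that path the literals false in $\sigma$ precede the true ones. So the path or its contrapositive contains $D$ consecutive true literals. Add the first of these to $\mathcal A$. Each addition enlarges $\pi'$ by at least $D$, so in the end $|\mathcal A|\le4N/D$.

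Suppose a split on $\ell$ is reversed on the successful branch, so that $\bar\ell\in\sigma$. Then $F|_\pi\wedge\ell$ has a tree-like refutation of size $2^{o(N)}$. If $\ell$ were unassigned in $\pi'$, restricting this refutation would contradict Lemma 5 for $F'=F|_{\pi'}$. Hence $\bar\ell\in\pi'$. A split that is not reversed has $\ell\in\sigma$, so $\bar\ell\notin\pi'$. Both conclusions persist if the final set $\mathcal A$ is used from the start.

For each *fixed* consistent set $\mathcal A$, define a descent as follows. It sets the literals of $\mathcal A$ and propagates, and its assignment is called $\pi'$. It then simulates one branch $\pi\subset\pi'$ of DPLL, using the random choices attached to the nodes of the search tree. The clause lengths in $F|_\pi$ are determined by what is revealed, so the simulated split can select its clause and position. There are three cases.

- If the selected literal is hidden, serve its clause with it.
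- If it is revealed and false in $\pi'$, take the reversed branch.
- Otherwise take the first branch, setting the literal if it is still unassigned.

Both assignments are then closed under unit propagation. This descent is blind, and we have shown that it succeeds for some $\mathcal A$ of size at most $4N/D$. By Lemma 2, the probability in Theorem 1(b) is at most

$$K e^{-N\Phi}\sum_{i\le4N/D}\binom{2N}i+O\big(e^{-(\Phi+1)N}\big).$$

Let $N\to\infty$, and then $D\to\infty$. ∎

Theorem 1(b) bears directly on the stop-and-restart procedure of [3]. Raising the cut-off from $N$ to any polynomial, or to any subexponential function, does not improve the exponential rate of success averaged over instances. By Markov's inequality, for all but a vanishing fraction of instances one run with such a cut-off succeeds with probability at most $2^{-N\zeta+o(N)}$. At least $2^{N\zeta-o(N)}$ restarts are then required, with probability tending to one.

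We have not shown that this many restarts suffice on a typical instance, because the average may be carried by atypical ones. Exponential cut-offs, studied for vertex cover in [11], are not covered, and the $N^{1/3}$ term and Theorem 2 concern first descents only. For these descents the mechanism is now explicit. Up to $\alpha^*$ they succeed by holding the production of unit-clauses at or below the rate at which they are served. Above $\alpha^*$ they do the same until time $t_2$, and only then build a macroscopic backlog.
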